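# Provable Benefits of Depth for Learning Two-Layer Networks via Gated Gradient Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known exponential separations between training two-layer and three-layer networks use targets that two-layer networks cannot approximate. This work shows that depth can be necessary for training even when it is unnecessary for representation. We construct polynomial-size two-layer ReLU teachers that label standard Gaussian inputs in $\mathbb R^d$ without noise. Gradient descent on the logistic loss trains a randomly initialized three-layer ReLU network to error $1/d$ in polynomial time. With the same loss, every method based on gradients of two-layer networks stays at chance level. This holds for any Lipschitz activation, initialization and update rule, even with exponential width, exponentially many steps and exponentially small gradient noise.

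## 1 Introduction

A deep network can outperform a shallow one because it represents more functions, or because it is easier to train. Theory has mostly studied the first reason. One line of work constructs functions that shallow networks cannot approximate [8, 10, 22]. Another shows that gradient descent on a deeper network learns some of them [13, 15, 16, 18]. In both, the shallow network fails because no choice of its weights is good. Experiments suggest that the second reason also matters. Ba and Caruana [4] found that shallow networks can imitate a trained deep network at an accuracy they do not reach when trained on the labels.

The gradient feature framework of Shi, Wei and Liang [20] suggests a way to study this. It compares a trained two-layer network with the best network built from directions that appear in the first gradient. Such directions can be missing even when a good network exists. The authors ask what changes in later steps and in deeper networks. Later steps are known to help [1], which leads to the following question. *If a small two-layer network labels the data perfectly, can enough width and enough steps find every feature that an additional layer finds?*

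In this work, we answer no, with an exponential gap, in the Gaussian teacher–student setting. (1) The labels are the signs of a two-layer ReLU network with at most $d^8$ neurons. (2) For the logistic or square loss, no algorithm learns them from $e^{cd}$ gradients of two-layer networks of width $e^{cd}$, observed with noise $e^{-cd}$. (3) The training algorithm of [20], applied to a three-layer network, learns them in polynomial time. To our knowledge, this is the first superpolynomial separation between training at two depths in which the shallower architecture represents the target exactly.

Since the problem is efficiently learnable from noisy gradients, a general statistical query lower bound cannot prove (2). We use the form of two-layer gradients instead: at every step, they correlate the label with the input through a gate that depends on a single projection. Our teacher hides its direction from such gates and reveals it to radial gates. A three-layer network builds a radial gate in its first step and uses it in its second.

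## 2 Related Work

**Depth Separation.** Eldan and Shamir [10] and Daniely [8] separate two from three layers in approximation. Recent work treats the Gaussian measure [6] and larger depths [17]. The results closest to ours are those of Safran and Lee [18], Ren, Zhou and Ge [16], and Nichani, Damian and Lee [13]. They pair a three-layer training guarantee with a two-layer approximation lower bound, and [15] does the same for logarithmic versus constant depth. No approximation lower bound holds for our teacher. Dandi et al. [7] obtain polynomial gains in sample complexity for hierarchical targets, and Arora, Cohen and Hazan [3] study acceleration by depth in linear networks. Malach and Shalev-Shwartz [12] conjecture that deep networks learn only what shallow ones can approximate. Our result shows that depth can give an exponential advantage within that regime.

**Feature Learning and Hardness Based on Gradient Analysis.** Joshi, Misiakiewicz and Srebro [11] study gradient queries with a fixed loss and an arbitrary model, whereas we also restrict the architecture. We use several known ideas:

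- Rapidly oscillating ridge functions hide their direction from gradients [19, 21].
- Oscillating radial functions are nearly orthogonal to ridge functions [6, 10].
- The logistic and square losses are affine in the label [14].
- Noisy training can be coupled to a run that ignores the target [2].
- An average of isotropic ReLU neurons is radial [16], and one step on a middle layer produces a shared nonlinear feature [13].
- Weight decay can replace the weights by their gradient, after which training is nearly convex [9, 20].

Our contribution is a two-layer teacher whose labels contain both kinds of oscillation, together with the analysis of both students on it.

## 3 Depth Separation via Gradient Features

**Problem Setup.** Throughout, $x\sim\mathcal N(0,I_d)$ and $d$ is sufficiently large. Let $\sigma(t)=\max(t,0)$ and $\operatorname{sign}(0)=1$. Let $\mathbb B=\{x:\|x\|\le2\sqrt d\}$, so that $\Pr[x\notin\mathbb B]\le e^{-d/2}$.

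For labels $y\in\{\pm1\}$, the risk is $\mathcal L(f)=\mathbb E\,\ell(yf(x))$. We use the logistic loss $\ell(t)=\log(1+e^{-t})$ or the square loss $\ell(t)=(1-t)^2$. A *gradient with batch size $n$ and noise $\tau$* is the average of $\nabla_\Xi\,\ell(yf_\Xi(x))$ over $n$ fresh examples, plus an independent $\mathcal N(0,\tau^2I)$ vector. We write $n=\infty$ for the population average.

**Definition 3.1 (Two-Layer Student).** A two-layer student with budget $M$ is a randomized algorithm that runs for at most $M$ adaptive rounds. In each round it submits a network
$$f(x)=\sum_j a_j\,\sigma_j(\langle w_j,x\rangle+b_j)$$
with at most $M$ neurons and all parameters in $[-M,M]$. It receives a gradient with respect to all parameters. Each $\sigma_j$ is any 1-Lipschitz function with $|\sigma_j(0)|\le1$, with any measurable convention $|\sigma_j'|\le1$ at points of non-differentiability. Finally, the student outputs an arbitrary classifier $h:\mathbb R^d\to\{\pm1\}$.

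This includes momentum, Adam, regularization, layerwise training and restarts. Computation between rounds is unrestricted.

The three-layer student is one specific algorithm. It trains
$$f_\Xi(x)=\sum_{i=1}^k\mathbf a_i\,\sigma\Big(\sum_{j=1}^m\mathbf V_{ij}\,\sigma(\langle\mathbf w_j,x\rangle+b)+b'\Big),\qquad\Xi=(\mathbf a,\mathbf V,\mathbf W).$$
As in [20], the biases are fixed, and all layers share the same step size and weight decay.

> **Algorithm 1** (Three-Layer Training)
>
> Draw all weights independently from centered Gaussians, with one variance per layer.
>
> For $t=1,\dots,T$: obtain a gradient $g^{(t)}$ at $\Xi^{(t-1)}$ and set $\Xi^{(t)}=\Xi^{(t-1)}-\eta^{(t)}\big(g^{(t)}+\lambda^{(t)}\Xi^{(t-1)}\big)$.

### 3.1 Warm Up: What a Two-Layer Gradient Sees

The framework of [20] is built on the simplified gradient vector $G(w,b)=\mathbb E[y\,x\,\mathbb I[\langle w,x\rangle>b]]$. It omits the factor $\ell'(yf(x))$, which is constant in their first step. For our two losses, this omission loses no information about the labels at any step. Indeed, for $y=\pm1$,
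$$\ell(yf)=\tfrac12\big(\ell(f)+\ell(-f)\big)-c_\ell\,yf,\tag{1}$$
where $c_\ell=1/2$ for the logistic loss and $c_\ell=2$ for the square loss. So the labels enter the population gradient only through $\mathbb E[y\nabla_\Xi f]$.

**Definition 3.2 (Ridge Query).** A ridge query in direction $w$ is a function $q(x)=\phi(\langle w,x\rangle)\,x_l$, where $\phi$ is measurable, $|\phi|\le1$, $0\le l\le d$ and $x_0:=1$.

Every coordinate of $\nabla_\Xi f$ for a two-layer network is a linear combination of ridge queries. This is immediate for $w_j$ and $b_j$. For $a_j$, the Lipschitz property gives
$$\sigma_j(\langle w,x\rangle+b)=\sigma_j(b)+\phi(\langle w,x\rangle)\langle w,x\rangle\quad\text{with }|\phi|\le1.\tag{2}$$

In a three-layer network, the first-layer gradient instead contains *gated gradient vectors* $\mathbb E[y\,\Gamma(x)\,x]$. The gate $\Gamma$ involves the activation pattern of the second hidden layer, so it can depend on all directions at once.

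### 3.2 Core Concepts: The Teacher and Its Gradient Features

Let $\Lambda(t)=\arcsin(\sin t)$ be the odd, $2\pi$-periodic, 1-Lipschitz triangle wave. Let $\psi$ be the piecewise linear interpolant of $t^2$ at the points of $\frac1d\mathbb Z$. For a hidden direction $u\in U:=\{\pm d^{-1/2}\}^d$, put
$$K=d^4,\quad\beta=d^{-3},\quad z=\langle u,x\rangle,\quad s=\sum_{l=1}^d\psi(x_l),\quad\vartheta=\beta\big(s+\tfrac12\Lambda(s+z)\big).$$
The function $H(t)=t+\frac12\Lambda(t)$ is an increasing piecewise linear bijection of $\mathbb R$.

**Definition 3.3 (Teacher).** Let $g(t)=t-H^{-1}\big(t-\Lambda(Kt)/\beta\big)$. Let $\tilde\psi,\tilde g$ agree with $\psi,g$ on $[-2\sqrt d,2\sqrt d]$ and be continued continuously by constants. Define
$$F_u(x)=\sum_{l=1}^d\tilde\psi(x_l)+\tilde g(\langle u,x\rangle),\qquad y=y_u(x)=\operatorname{sign}F_u(x).$$

**Lemma 3.4 (Realizability).** $F_u$ is a two-layer ReLU network with at most $d^8$ neurons and parameters in $[-d^8,d^8]$. On $\mathbb B$,
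$$y_u=\operatorname{sign}\big(\Lambda(Kz)+\vartheta\big).\tag{3}$$

The term $\Lambda(Kz)$ decides almost every label. To a learner who does not know $u$, it acts like uniform noise on $[-\pi/2,\pi/2]$. Averaging (3) over such noise gives
$$\tfrac2\pi\vartheta=y_0+\tfrac\beta\pi\Lambda(s+z),\qquad y_0:=\tfrac{2\beta}\pi s.$$
The first term does not depend on $u$. The second is a weak ripple. Since $s$ is close to $\|x\|^2$, the ripple correlates with $z$ on a typical sphere, with a sign that alternates with the radius. The next two lemmas make this precise.

Call $w$ *aligned* with $u$ if more than $3d/4$ of the products $w_lu_l$ are positive, or more than $3d/4$ are negative.

**Lemma 3.5 (Ridge Gates Miss the Teacher).** There is an absolute constant $c_1>0$ such that, if $w$ is not aligned with $u$, every ridge query $q$ in direction $w$ satisfies $|\mathbb E[(y_u-y_0)q]|\le e^{-c_1d}$.

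Define radii $\rho_1<\rho_2$ by $\rho_1^2=2\pi\lceil d/(2\pi)\rceil$ and $\rho_2^2=\rho_1^2+1/4$.

**Lemma 3.6 (Radial Gates Find the Teacher).** For every bounded radial $\Gamma$, we have $\mathbb E[y\Gamma x]=\mathbb E[y\Gamma z]\,u$. Moreover,
$$\mathbb E\big[yz\,\big|\,\|x\|=\rho\big]\ge\beta/20\ \text{ for }\rho\in[\rho_1,\rho_2],\qquad\Pr[\rho_1\le\|x\|<\rho_2]=\Omega(d^{-1/2}).$$

### 3.3 Provable Separation via Gated Gradient Features

> **Theorem 3.7 (Main Result).** There are absolute constants $c,C>0$ such that the following holds for the two-layer teachers $F_u$ and all large $d$.
>
> **(a) Two layers fail.** Let $d\le M\le e^{cd}$, $\tau\ge1/M$ and $M^C\le n\le\infty$. Use the logistic or square loss, and draw $u$ uniformly from $U$. With probability at least $1-1/d$, any given two-layer student with budget $M$ outputs a classifier with
> $$\Pr_x[h(x)\ne y_u(x)]\ge\tfrac12-\tfrac1d.$$
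>
> **(b) Three layers succeed.** There are $m,k,T\le d^C$ and hyper-parameters in $\{0\}\cup[d^{-C},d^C]$, depending only on $d$, with the following property. Let $u\in U$, $0\le\tau\le d^{-C}$ and $d^C\le n\le\infty$. With probability at least $1-1/d$, Algorithm 1 with the logistic loss achieves
> $$\Pr_x[\operatorname{sign}f_{\Xi^{(T)}}(x)\ne y_u(x)]\le\tfrac1d.$$

Both parts apply to the same data, loss and gradient model. For example, population gradients with $\tau=e^{-cd}$ give an exponential gap. Also, for any polynomial budget $M\ge d^C$, both parts hold at a polynomial batch size and inverse-polynomial noise.

**Proof Sketch.** For (a), run the student with $y_0$ in place of $y_u$ in (1). This run is independent of $u$, so it is very unlikely to submit an aligned neuron. By Lemma 3.5, the gradient noise then hides the difference from the true run.

For (b), the first step makes each second-layer preactivation nearly a function of $\|x\|$. In the second step, these neurons act as radial gates in the first-layer gradient, and weight decay replaces all weights by their gradients. The new first layer operates in its linear regime, and by Lemma 3.6 a weighted average of its neurons points along $u$. The second hidden layer then contains ReLU functions of $z$ with densely spaced thresholds. The remaining steps fit the labels with them. Complete proofs are in Appendices B–D.

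## 4 Further Implications and Conclusion

**Shallow Imitation of Deep Networks.** In our example the additional layer is needed only during training. This gives a provable instance of the phenomenon observed in [4].

**Proposition 4.1.** In Theorem 3.7(b), with the same probability, all first-layer neurons of $f_{\Xi^{(T)}}$ are active on $\mathbb B$. Composing its first two affine maps gives a two-layer ReLU network with $k$ neurons and error at most $1/d$.

**Role of the Loss.** Part (a) needs an assumption on the loss. The derivative of the hinge loss thresholds the network output, so it can supply the missing gate.

**Proposition 4.2.** With the hinge loss, $n=\infty$ and $\tau\le d^{-5}$, a two-layer student with polynomial budget recovers $u$ from two gradients with probability $1-o(1)$.

**Conclusion.** We showed that one additional layer can produce gradient features that exponential width and training time cannot, even for a two-layer teacher. Two questions remain. (1) Is there such a separation between every two consecutive depths? (2) Does it occur for teachers with random weights?

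# Appendix

## A Limitations

The teacher is designed for the separation, and the polynomials in Theorem 3.7(b) have very large degree. The initialization scales and the schedule are chosen for the proof. In particular, the initial output is large.

The lower bound requires the added noise to dominate the sampling noise. Some such condition is needed in a model as broad as Definition 3.1, since an exact single-example gradient can reveal the example. We make no claim about two-layer SGD without added noise; see [5] for this distinction.

## B Properties of the Teacher

The function $\psi$ is even and convex, with $0\le\psi(t)-t^2\le1/(4d^2)$ and $|\psi'(t)-2t|\le1/d$. Hence
$$0\le s-\|x\|^2\le\tfrac1{4d},\qquad\text{and on }\mathbb B:\quad|\vartheta|\le5d^{-2},\quad\operatorname{Lip}(\vartheta)\le8\beta\sqrt d.\tag{4}$$
The density of $Kz$ modulo $2\pi$ is at most 1, so the density of $\Lambda(Kz)$ is at most 2.

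*Proof of Lemma 3.4.* On $\mathbb B$ we have $F_u=s+g(z)$. This is nonnegative exactly when $H(s+z)\ge z-\Lambda(Kz)/\beta$, that is, when $\Lambda(Kz)+\vartheta\ge0$.

On $[-2\sqrt d,2\sqrt d]$, the function $t-\Lambda(Kt)/\beta$ has $O(K\sqrt d)$ linear pieces. Each crosses $O(1/\beta)$ breakpoints of $H^{-1}$. So $\tilde g$ has $O(d^{7.5})$ breakpoints, and its slopes and values are $O(d^7)$. Each copy of $\tilde\psi$ has $O(d^{1.5})$ breakpoints. Use one neuron per breakpoint and one for the constant term. ∎

*Proof of Lemma 3.6.* The Gaussian measure, $\Gamma$ and $F_u$ are invariant under all signed permutations that fix $u$. The only vectors fixed by this group are multiples of $u$. This proves the first claim. The probability bound holds because the $\chi^2_d$ density is $\Omega(d^{-1/2})$ on $[d,d+7]$.

Condition on $\|x\|=\rho\in[\rho_1,\rho_2]$ and write $x=zu+\sqrt{\rho^2-z^2}\,v$. The unit vector $v\perp u$ is independent of $z$, and $z$ has density $p(z)\propto(\rho^2-z^2)^{(d-3)/2}$. Since $p$ is even and unimodal, $|zp(z)|\le1/2$. The function $zp(z)$ has three monotone pieces, so its total variation is $O(1)$. For fixed $v$, the point $x$ moves along a half circle, so by (4) the total variation of $\vartheta$ in $z$ is also $O(1)$.

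Split $[-\rho,\rho]$ into periods of length $2\pi/K$ and one remainder. Consider the integral of
$$zp(z)\Big(\operatorname{sign}(\Lambda(Kz)+\vartheta)-\tfrac2\pi\vartheta\Big).$$
If $zp(z)$ and $\vartheta$ are frozen on a period, its integral there is zero, because $\Lambda$ is uniform on $[-\pi/2,\pi/2]$ over a period. Freezing changes that integral by $O(1/K)$ times the sum of the two oscillations on the period. The remainder contributes $O(1/K)$. Summing, and using $\mathbb E[zs\mid\rho]=0$, we get
$$\mathbb E[yz\mid\rho]=\tfrac\beta\pi\,\mathbb E[z\Lambda(s+z)\mid\rho]+O(1/K).$$

Next, $t\Lambda(t)\ge t^2-t^4/8$ for all $t$. This is clear for $|t|\le\pi/2$. For $t>\pi/2$, use $\Lambda(t)\ge\pi-t$ and $t^3/8-2t+\pi>0$; the last expression is minimized at $t=4/\sqrt3$. Negative $t$ follows by symmetry.

By (4), $s$ is within $0.3$ of a multiple of $2\pi$. Therefore
$$z\Lambda(s+z)\ge z^2-z^4/8-0.3|z|.$$
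Conditionally, $\mathbb Ez^2=1+o(1)$ and $\mathbb Ez^4=3+o(1)$, so the right side has mean at least $0.325-o(1)$. Since $1/K=o(\beta)$, the claim follows. ∎

*Proof of Proposition 4.2.* Let $\hat s\ge0$ be a polynomial-size two-layer ReLU network within $d^{-5}$ of $\|x\|^2$ on $\mathbb B$. For $i=1,2$, submit
$$\hat s(x)/\rho_i^2+\sigma(1+\langle w,x\rangle)-\sigma(1+\langle w',x\rangle)\quad\text{at }w=w'=0.$$
The negative gradient in $w$ is $\mathbb E[y\,\mathbb I[y\hat s<\rho_i^2]\,x]$. The difference of the two is $\mathbb E[\frac{1+y}2\,\mathbb I[\rho_1^2\le\hat s<\rho_2^2]\,x]$. Replacing $\hat s$ by $\|x\|^2$ changes this vector by $O(d^{-5})$. By Lemma 3.6 it then becomes a positive multiple of $u$, with coordinates of size $\Omega(d^{-4})$. So the signs of the noisy difference give $u$ with probability $1-o(1)$. ∎

## C Two-Layer Students

### C.1 Ridge Queries

**Lemma C.1 (One Coordinate).** Let $\chi(\omega,\nu)=\mathbb E\,e^{\mathrm i(\omega\psi(X)+\nu X)}$ for $X\sim\mathcal N(0,1)$. There is an absolute constant $c_0>0$ such that $|\chi(\omega,\nu)|\le1-c_0$ whenever $2|\omega|+|\nu|\ge1$.

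*Proof.* By conjugation and evenness of $\psi$, assume $\omega,\nu\ge0$. On $[1,4]$, the phase is piecewise linear with slopes $1\le\mu_1\le\mu_2\le\cdots$. Let $E_0,E_1,\dots$ be the values of the exponential at the knots. Its integral over $[1,4]$ is $\sum_j(E_j-E_{j-1})/(\mathrm i\mu_j)$. Summation by parts bounds this by $2/\mu_1\le2$.

Let $c_0$ be the Gaussian density at 4. Write the density as $c_0\mathbb I_{[1,4]}$ plus a nonnegative function of mass $1-3c_0$. Then $|\chi|\le2c_0+1-3c_0$. ∎

**Lemma C.2 (Ridge Queries Miss High Frequencies).** Let $q$ be a ridge query in a direction $w$ that is not aligned with $u$. If $|\omega|\ge1/2$ or $|\xi|\ge\sqrt d$, then $|\mathbb E[q\,e^{\mathrm i(\omega s+\xi z)}]|\le e^{-c_2d}$, for an absolute constant $c_2>0$.

*Proof.* Write $q=\phi(\langle w,x\rangle)x_l$. We may assume $\|w\|=1$: if $w=0$, the gate is constant and we use a coordinate direction instead.

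Weight the Gaussian measure by $x_le^{\mathrm i(\omega s+\xi z)}$, and let $p$ be the complex density of its image under $x\mapsto\langle w,x\rangle$. It suffices to bound $\|p\|_1$. By independence of the coordinates,
$$\hat p(\zeta):=\int p(t)e^{\mathrm i\zeta t}dt=\prod_{j=1}^d\chi_j(\xi u_j+\zeta w_j).$$
Here $\chi_j=\chi(\omega,\cdot)$, except that for $j=l$ the expectation has an extra factor $X$. Every factor satisfies $|\chi_j|\le1$ and, by Plancherel, $\int|\chi_j|^2\le2\pi$.

For every $\zeta$, at least $d/4$ indices satisfy $2|\omega|+|\xi u_j+\zeta w_j|\ge1$. This is clear if $|\omega|\ge1/2$. Otherwise, non-alignment gives at least $d/4$ indices with $\xi u_j\cdot\zeta w_j\ge0$. For those, $|\xi u_j+\zeta w_j|\ge|\xi|/\sqrt d\ge1$.

Fix $j^*$ with $|w_{j^*}|\ge d^{-1/2}$. Lemma C.1 gives
$$|\hat p(\zeta)|\le(1-c_0)^{d/4-2}\,|\chi_{j^*}(\xi u_{j^*}+\zeta w_{j^*})|.$$
By Plancherel, $\|p\|_2\le d^{1/4}(1-c_0)^{d/4-2}$. Finally,
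$$\|p\|_1\le(2\sqrt d)^{1/2}\|p\|_2+\mathbb E\big[|x_l|\,\mathbb I[|\langle w,x\rangle|>\sqrt d]\big]\le e^{-c_2d}.\qquad∎$$

*Proof of Lemma 3.5.* Let $S(t)=\sum_{j\ge1}\sin(jt)/j$, which equals $(\pi-t)/2$ on $(0,2\pi)$. For $|\theta|<\pi/2$, we have $\Lambda(t)+\theta>0$ exactly when $t\in(-\theta,\pi+\theta)$ modulo $2\pi$. Checking this arc and its complement gives, away from their endpoints,
$$\operatorname{sign}(\Lambda(t)+\theta)=\tfrac2\pi\big(\theta+S(t+\theta)-S(t-\theta-\pi)\big).$$
By (4), on every chord of $\mathbb B$ parallel to $u$, the maps $z\mapsto Kz\pm\vartheta$ have slopes in $[K/2,2K]$. So almost everywhere on $\mathbb B$,
$$y_u-y_0=\tfrac\beta\pi\Lambda(s+z)+\tfrac2\pi\big(S(Kz+\vartheta)-S(Kz-\vartheta-\pi)\big).\tag{5}$$

*Truncation.* Put $N=\lceil e^{c_2d/2}\rceil$. Define $Y_N$ on $\mathbb R^d$ as the right side of (5), with $S$ replaced by its $N$-th partial sum $S_N$. We have $\int_0^{2\pi}|S-S_N|^2\le\pi/N$. Each chord has length at most $4\sqrt d$, so a change of variables on each chord gives
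$$\mathbb E[\mathbb I_{\mathbb B}(y_u-y_0-Y_N)^2]=O(\sqrt d/N).$$
Off $\mathbb B$, use $|Y_N|=O(\log N)=O(d)$ and $|y_0|\le1+\|x\|^2$. We conclude that $\|y_u-y_0-Y_N\|_{L^2}=e^{-\Omega(d)}$.

*Expansion.* By Cauchy–Schwarz and Parseval, the Fourier coefficients of a $2\pi$-periodic Lipschitz function $F$ have absolute sum at most $\|F\|_\infty+2\operatorname{Lip}(F)$. Apply this to $\Lambda$, which has mean zero, and to $e^{\pm\mathrm ij\beta\Lambda/2}$ for $1\le j\le N$. It follows that $Y_N$ is a sum of multiples of
$$e^{\mathrm i[n_1(Kz\pm\beta s)+n_2(s+z)]},\qquad(n_1,n_2)\in\mathbb Z^2\setminus\{(0,0)\},$$
with coefficients of absolute sum $O(N)$.

Such a term has frequencies $\omega=n_2\pm\beta n_1$ and $\xi=Kn_1+n_2$. If $|\omega|<1/2$, then $n_1\ne0$ and $|n_2|\le|n_1|$, so $|\xi|\ge K-1\ge\sqrt d$. Hence Lemma C.2 applies to every term, and $|\mathbb E[Y_Nq]|=O(Ne^{-c_2d})$. Since $\|q\|_{L^2}\le1$, the lemma follows. ∎

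### C.2 Final Lower Bound

*Proof of Theorem 3.7(a).* The total variation distance between $\mathcal N(\mu,\tau^2I)$ and $\mathcal N(\mu',\tau^2I)$ is at most $\|\mu-\mu'\|/\tau$. A single-example gradient has second moment $M^{O(1)}$. So replacing all batches by population averages changes the law of the run by at most $M^{O(1)}/\sqrt n$. This is at most $d^{-2}$ for large $C$, and we may assume $n=\infty$.

*Coupling.* Define a reference run in which the term $\mathbb E[y_u\nabla_\Xi f]$ arising from (1) is replaced by $\mathbb E[y_0\nabla_\Xi f]$. This run is independent of $u$. By Hoeffding's inequality, a fixed $w$ is aligned with $u$ with probability at most $2e^{-d/8}$. The reference run therefore submits an aligned neuron with probability at most $2M^2e^{-d/8}$.

At a network without aligned neurons, Lemma 3.5 and (2) show that the true and reference gradients differ by $O(dM)e^{-c_1d}$ in each of at most $(d+2)M$ coordinates. Couple the answers maximally, round by round. The runs differ with probability at most
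$$2M^2e^{-d/8}+O(d^2M^4)e^{-c_1d},$$
which is $e^{-\Omega(d)}$ for small $c$.

*A classifier independent of $u$.* It remains to treat a fixed $h$. Let $W_u=\operatorname{sign}\Lambda(K\langle u,x\rangle)$. By (3) and (4), $\Pr[y_u\ne W_u]=O(d^{-2})$.

Independent $u,u'\in U$ satisfy $|\langle u,u'\rangle|\le1/2$ except with probability $2e^{-d/8}$. In that case, given $\langle u',x\rangle$, the variable $K\langle u,x\rangle$ is Gaussian with standard deviation at least $K/2$. A shift by $\pi$ negates $W_u$ almost surely and changes this law by $O(1/K)$ in total variation. So $|\mathbb E[W_uW_{u'}]|=O(1/K)$. With inner products in $L^2$, Cauchy–Schwarz gives
$$\mathbb E_u\langle h,W_u\rangle^2=\big\langle h\otimes h,\ \mathbb E_u[W_u\otimes W_u]\big\rangle\le\big(\mathbb E_{u,u'}\langle W_u,W_{u'}\rangle^2\big)^{1/2}=O(d^{-4}).$$
Thus $|\langle h,W_u\rangle|\le1/d$ with probability $1-O(d^{-2})$. On this event, the error of $h$ is at least $\frac12-\frac1{2d}-O(d^{-2})$. ∎

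## D The Three-Layer Student

### D.1 Problem Setup

Fix $u\in U$. For a large integer constant $C_0$, set
$$k=d^{40},\qquad T=k^6+2,\qquad\epsilon=\frac1{kd},\qquad\delta=d^{-C_0},\qquad m=A=\delta^{-2}.$$
In this appendix, "poly" denotes a power of $d$ whose exponent does not depend on $C_0$. Thus $k$ and $T$ are at most poly, while $m$ and $A$ are not. We write $X\approx Y$ if $\|X-Y\|\le\mathrm{poly}\cdot\delta$, uniformly over neurons and steps. We take $C_0$ so large that every such error below is at most $k^{-3}$. Sets of probability $e^{-\Omega(d)}$ contribute $\approx0$ to the expectations below, since all integrands are polynomially bounded in $d$ and $\|x\|$.

**Rescaling.** Let $Q=(m^3\epsilon/\delta)^{1/6}$ and $P=Q/(m\sqrt\epsilon)$. Choose the biases $b=P$ and $b'=PQ$, and write
$$\mathbf w_j=Pw_j,\qquad\mathbf V_{ij}=Qv_{ij}/m,\qquad\mathbf a_i=a_i/(PQ).$$
By homogeneity of $\sigma$,
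$$f=\sum_ia_i\sigma(p_i),\qquad p_i=1+\frac1m\sum_jv_{ij}h_j,\qquad h_j=\sigma(1+\langle w_j,x\rangle).$$
Let $R=-y\ell'(yf)=\frac12(y-\tanh(f/2))$, and define
$$G^a_i=\mathbb E[R\,\sigma(p_i)],\qquad G^v_{ij}=\mathbb E[R\,a_i\sigma'(p_i)h_j],$$
$$G^w_j=\mathbb E\Big[R\sum_ia_iv_{ij}\sigma'(p_i)\,\sigma'(1+\langle w_j,x\rangle)\,x\Big].$$
The negative population gradients in $\mathbf a,\mathbf V,\mathbf W$ are $PQ\,G^a$, $G^v/Q$ and $G^w/(Pm)$. With $\tilde\eta_t=\eta^{(t)}m/Q^2$, Algorithm 1 therefore becomes
$$(a,v,w)\leftarrow(1-\eta^{(t)}\lambda^{(t)})(a,v,w)+\tilde\eta_t\big(\delta^{-1}\hat G^a,\ \hat G^v,\ \epsilon\hat G^w\big),\tag{6}$$
where $\hat G$ is the observed version of $G$. Until the last step of the proof, we assume that $\|\hat G-G\|\le\delta$ in every round.

**Hyper-parameters.** Initialize $a_i\sim\mathcal N(0,A^2)$, $v_{ij}\sim\mathcal N(0,\delta^2)$ and $w_j\sim\mathcal N(0,I/d)$. Take $\tilde\eta_1=\tilde\eta_2=2/A$, and $\tilde\eta_t=\delta/k^2$ for $t\ge3$. Take $\lambda^{(2)}=1/\eta^{(2)}$, and $\lambda^{(t)}=0$ otherwise.

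From now on, $w_j$ without a superscript is the initial weight. At a cost of $me^{-\Omega(d)}$ in probability, we condition on $1/2\le\|w_j\|\le2$ for all $j$. The $w_j$ remain i.i.d. and rotation invariant, and $\mathbb E_w$ refers to this law.

### D.2 Geometry at Initialization

Let $\bar y=\frac{2\beta}\pi(\|x\|^2+\frac1{6d})$ and
$$\Phi_\pm(w)=\mathbb E[(1\pm\bar y)\,\sigma(1+\langle w,x\rangle)].$$
These functions are radial. For $\|w\|\le2$ they lie in $[0.9,2]$, because $\mathbb E\,\sigma(1+\langle w,x\rangle)\in[1,1.8]$ and $\|\bar y\|_{L^2}=O(d^{-2})$.

Fix a sign $\varsigma\in\{\pm1\}$. The variables $\alpha_i=-\varsigma a_i^{(0)}/A$ are i.i.d. standard Gaussians. Define $\bar\Phi=\mathbb E_w\Phi_\varsigma(w)$ and
$$r(\|x\|)=\mathbb E_w[\Phi_{-\varsigma}(w)\,\sigma(1+\langle w,x\rangle)],\qquad J(\|x\|)=\mathbb E_w[\Phi_+(w)\Phi_-(w)\,\sigma'(1+\langle w,x\rangle)].$$
The gate and its signal are
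$$\Gamma(x)=\sum_i\alpha_i^2\,\mathbb I[1+\alpha_ir(\|x\|)>0],\qquad\gamma=\mathbb E[y\,z\,\Gamma J].$$

**Lemma D.1 (Radial Profile).** We have $0.4\le J\le4$. The function $r$ is nondecreasing, with $r(0)\ge0.9$ and $r(2\sqrt d)\le10$. It is strictly increasing on $[\sqrt d/2,2\sqrt d]$, and for every interval $I$,
$$\Pr[r(\|x\|)\in I]\le O(\sqrt d)\,|I|+e^{-\Omega(d)}.$$

*Proof.* Let $e$ be a unit vector. The bounds on $J$ and $r$ follow from $\Phi_\pm\in[0.9,2]$, symmetry of $w$, and $\mathbb E_w|\langle w,e\rangle|\le2/\sqrt d$. Since $\mathbb E_w[\Phi_{-\varsigma}(w)\langle w,e\rangle]=0$,
$$r'(\rho)=\mathbb E_w\big[\Phi_{-\varsigma}(w)\,|\langle w,e\rangle|\,\mathbb I[\rho\langle w,e\rangle\le-1]\big]\ge\frac{0.9}\rho\Pr[\rho\langle w,e\rangle\le-1].$$
This is $\Omega(d^{-1/2})$ on $[\sqrt d/2,2\sqrt d]$. The variable $\|x\|$ has density $O(1)$ and leaves this interval with probability $e^{-\Omega(d)}$. ∎

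**Lemma D.2 (Random Gates Do Not Cancel).** $\Pr[|\gamma|<d^{12}]=O(d^{-2})$.

*Proof.* Write $\gamma=\sum_iX(\alpha_i)$, where
$$X(\alpha)=\alpha^2\,\mathbb E\big[yzJ\,\mathbb I[1+\alpha r>0]\big].$$
Then $|X(\alpha)|\le4\alpha^2$, and $X(\alpha)=0$ for $\alpha\le-2$. For $\alpha<0$ we have $X(\alpha)=\alpha^2\Psi(-1/\alpha)$, where $\Psi(t)=\mathbb E[yzJ\,\mathbb I[r<t]]$.

Lemmas 3.6 and D.1 give $\Psi(r(\rho_2))-\Psi(r(\rho_1))=\Omega(d^{-3.5})$. So $|\Psi(t^*)|=\Omega(d^{-3.5})$ for some $t^*\in[0.9,10]$. Since $\mathbb E[|z|\mid\|x\|]\le2$ on $\mathbb B$, Lemma D.1 also gives
$$|\Psi(t)-\Psi(t^*)|\le O(\sqrt d)\,|t-t^*|+e^{-\Omega(d)}.$$
Thus $|X(\alpha)|=\Omega(d^{-3.5})$ with probability $\Omega(d^{-4})$, while $X(\alpha)=0$ with constant probability. It follows that $\operatorname{Var}X=\Omega(d^{-11})\ge d^{-12}$. Apply Lemma E.1 with $k=d^{40}$. ∎

**Lemma D.3 (Good Initialization).** With probability $1-O(d^{-2})$, the following hold for both choices of $\varsigma$.

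1. All $|\alpha_i|\le\sqrt d$ and all $v^{(0)}_{ij}\approx0$. Also, $|\sum_i\alpha_i|\ge1$, $\sum_i\alpha_i^2\le2k$ and $\sum_i(\alpha_i+\frac12\sigma(\alpha_i)^2)\ge1$.
2. $d^{12}\le|\gamma|\le8k$.
3. Every subinterval of $[-\frac12,\frac12]$ of length $d/k$ contains one of the points $t_i=1/\alpha_i-\bar\Phi$.
4. $\mathbb E[(1\pm y)\,\sigma(1+\langle w_j,x\rangle)]\approx\Phi_\pm(w_j)$ for all $j$.
5. The averages over $w_1,\dots,w_m$ corresponding to $\bar\Phi$, $r(\|x\|)$ and $J(\|x\|)$ are $\approx$ these quantities, for all $x$ in a set $\mathcal X\subseteq\mathbb B$ of probability $1-e^{-\Omega(d)}$.

*Proof.* Item 1 follows from Gaussian tail and density bounds and Chebyshev's inequality. Item 2 follows from Lemma D.2 and $|X(\alpha)|\le4\alpha^2$.

For item 3, $t_i$ has density $\Omega(1)$ on $[-\frac12,\frac12]$. A fixed interval of length $d/(2k)$ is missed with probability $e^{-\Omega(d)}$. Take a union bound over a grid.

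For item 4, except with probability $e^{-\Omega(d)}$, no $w_j$ is aligned with $u$, and no $w_j$ has a coordinate carrying half of its squared norm. By Lemma 3.5 and (2), we may replace $y$ by $y_0$. The function $\psi(t)-t^2$ has period $1/d$ and mean $1/(6d^2)$. Given $\langle w_j,x\rangle$, each $x_l$ is Gaussian with variance at least $1/2$. Expanding in Fourier series, the conditional mean of $\psi(x_l)-x_l^2$ is within $e^{-\Omega(d^2)}$ of $1/(6d^2)$. So we may replace $y_0$ by $\bar y$.

For item 5, fix $x\in\mathbb B$. All summands lie in $[0,10\sqrt d]$. By Hoeffding's inequality, each average deviates by more than $10d\delta$ with probability at most $2e^{-2d}$. Fubini's theorem and Markov's inequality give the set $\mathcal X$. ∎

We now work on this event and set $\varsigma=\operatorname{sign}\sum_ia_i^{(0)}$.

### D.3 Feature Learning

**Lemma D.4 (Gate Emergence).** After the first step,
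$$a^{(1)}\approx a^{(0)},\qquad w_j^{(1)}\approx w_j,\qquad v^{(1)}_{ij}\approx\alpha_i\Phi_{-\varsigma}(w_j).$$
Consequently, $p_i^{(1)}(x)\approx1+\alpha_ir(\|x\|)$ on $\mathcal X$.

*Proof.* Initially $p_i\approx1$ on $\mathbb B$. By item 1 of Lemma D.3, $\sigma'(p_i)=1$ and $\varsigma f\ge A/2$ there. Hence $R\approx(y-\varsigma)/2$ and
$$\tfrac2Aa_iR\approx\alpha_i(1-\varsigma y).$$
Equation (6) and item 4 give the formula for $v^{(1)}$. The increment of $w_j$ is $\approx0$, because $|a_i|/A\le\sqrt d$ and $v^{(0)}_{ij}\approx0$. The increment of $a$ is $2\delta\hat G^a\approx0$. Item 5 gives the last claim. ∎

**Lemma D.5 (Feature Emergence).** Let $\kappa=-\varsigma\epsilon\gamma$, so that $d^{-29}\le|\kappa|\le8/d$. After the second step, $a^{(2)}\approx0$, $|v^{(2)}_{ij}|\le d$ and $\|w_j^{(2)}\|\le9/d$. For every $i$ with $\alpha_i>0$ and every $x\in\mathbb B$,
$$p_i^{(2)}(x)\approx1-\alpha_i(\bar\Phi+\kappa z)=\alpha_i(t_i-\kappa z).$$

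*Proof.* We evaluate $G$ at the weights after the first step.

*Residual.* On $\mathcal X$, Lemma D.4, the bound $r\ge0.9$ and item 1 give
$$-\varsigma f/A\approx\sum_i\alpha_i\sigma(1+\alpha_ir)\ge\sum_i\big(\alpha_i+\tfrac12\sigma(\alpha_i)^2\big)\ge1.$$
Therefore $R\approx(y+\varsigma)/2$ and $\frac2Aa_i^{(1)}R\approx-\alpha_i(1+\varsigma y)$.

*Activation patterns.* On $\mathcal X$, $\sigma'(p_i^{(1)})$ differs from $\mathbb I[1+\alpha_ir>0]$ only where $1+\alpha_ir\approx0$. Since $r\le10$, this forces $|\alpha_i|\ge1/20$, and hence $r\approx-1/\alpha_i$. By Lemma D.1, that event has probability $\approx0$. Similarly, since $\|w_j\|\ge1/2$, the values $\sigma'(1+\langle w_j^{(1)},x\rangle)$ and $\sigma'(1+\langle w_j,x\rangle)$ differ with probability $\approx0$.

*New weights.* The old weights have coefficient zero in (6) at this step. Thus $a^{(2)}=2\delta\hat G^a\approx0$, and
$$v_{ij}^{(2)}\approx-\alpha_i\,\mathbb E\big[(1+\varsigma y)\,\mathbb I[1+\alpha_ir>0]\,\sigma(1+\langle w_j,x\rangle)\big],$$
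$$w_j^{(2)}\approx-\epsilon\,\Phi_{-\varsigma}(w_j)\,\mathbb E\big[(1+\varsigma y)\,\Gamma\,\sigma'(1+\langle w_j,x\rangle)\,x\big].$$
The stated bounds follow from $|\alpha_i|\le\sqrt d$, $\Gamma\le2k$, and the inequality $\|\mathbb E[F(x)x]\|\le\|F\|_\infty$.

*Preactivations.* If $\alpha_i>0$, the indicator in $v^{(2)}_{ij}$ equals 1, so $v_{ij}^{(2)}\approx-\alpha_i\Phi_\varsigma(w_j)$ by item 4. Since $\|w_j^{(2)}\|\le9/d$, we have $h_j=1+\langle w_j^{(2)},x\rangle$ on $\mathbb B$. Item 5, Lemma 3.6 and $\mathbb E[\Gamma Jx]=0$ give
$$\frac1m\sum_j\Phi_\varsigma(w_j)\,w_j^{(2)}\approx-\epsilon\,\mathbb E[(1+\varsigma y)\Gamma Jx]=\kappa u.$$
Substitute these expressions into the definition of $p_i$. ∎

### D.4 Good Network Exists

Let $\mathcal L_2(a)$ be the risk as a function of $a$, with the hidden weights fixed at $v^{(2)},w^{(2)}$.

**Lemma D.6 (Existence of Good Networks).** There is $a^*$ with $\|a^*\|_\infty\le k$ and $\mathcal L_2(a^*)=O(d^{-2})$.

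*Proof.* The function $t\mapsto d^2\Lambda(Kt/\kappa)$ is $d^{35}$-Lipschitz. Choose one of its zeros in $[\frac14,\frac13]$, and set the function to zero to the right of that point. Interpolate the result linearly at the points $t_i\in[-\frac12,\frac12]$. By item 3, the error on $[-\frac14,\frac14]$ is at most $d^{35}\cdot d/k=d^{-4}$.

The interpolant vanishes at its last knot. So on $[-\frac14,\frac14]$ it equals $\sum_ic_i\sigma(t_i-t)$, with $|c_i|\le2d^{35}$. The indices used have $\alpha_i\in[0.4,2.5]$. Put $a_i^*=c_i/\alpha_i$ for these indices and $a_i^*=0$ otherwise. Then $\|a^*\|_\infty\le k$.

On $\mathbb B$ we have $|\kappa z|\le1/4$. Lemma D.5 shows that the resulting network $f^*$ satisfies
$$|f^*-d^2\Lambda(Kz)|\le d^{-4}+k^2\cdot k^{-3}\le1.$$
By (3) and (4), $y\Lambda(Kz)\ge|\Lambda(Kz)|-10d^{-2}$ on $\mathbb B$. Thus
$$\ell(yf^*)\le e^{-yf^*}\le e^{11-d^2|\Lambda(Kz)|}.$$
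This has expectation $O(d^{-2})$, since $\Lambda(Kz)$ has bounded density. The complement of $\mathbb B$ contributes $e^{-\Omega(d)}$. ∎

### D.5 Learning an Accurate Classifier

*Proof of Theorem 3.7(b) and Proposition 4.1.* For $t\ge3$, the step size in (6) is $k^{-2}$ for $a$, and at most $\delta k^{-2}$ for $v$ and $w$.

*The hidden weights barely move.* Suppose that $|v^{(t)}_{ij}|\le2d$ and $\|w^{(t)}_j\|\le1$ from step 2 up to some step. Then $|\hat G_i^a|=O(d)$ during that time, so $|a_i^{(t)}|\le\mathrm{poly}$. Hence $|\hat G^v_{ij}|$ and $\|\hat G^w_j\|$ are at most poly. Each $v_{ij}$ and each first-layer neuron therefore moves by at most $T\delta\cdot\mathrm{poly}\approx0$ in total. By Lemma D.5 and induction, the assumed bounds persist through step $T$, and
$$v_{ij}^{(t)}\approx v_{ij}^{(2)},\qquad w_j^{(t)}\approx w_j^{(2)}.$$

*The output weights converge.* The function $\mathcal L_2$ is convex. Its gradient has Lipschitz constant at most
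$$\tfrac14\sum_i\mathbb E\,\sigma(p_i^{(2)})^2=O(kd^2)\le k^2.$$
Let $\bar a^{(t)}$ be exact gradient descent on $\mathcal L_2$ with step size $k^{-2}$, started at $a^{(2)}$. Lemmas E.2 and D.6 give
$$\mathcal L_2(\bar a^{(T)})\le\mathcal L_2(a^*)+\frac{k^2\|a^{(2)}-a^*\|^2}{2k^6}=O(d^{-2}).$$
Since $\sigma$ and $\tanh$ are Lipschitz and the hidden weights barely move, $\hat G^a\approx-\nabla\mathcal L_2(a)$ at every iterate from step 2 on. The exact update is 1-Lipschitz, so these errors at most add up, and $a^{(T)}\approx\bar a^{(T)}$. Therefore $\mathcal L(f_{\Xi^{(T)}})=O(d^{-2})$. The classification error is at most the risk divided by $\log2$, so it is $O(d^{-2})\le1/d$.

Moreover, $\|w_j^{(T)}\|\le10/d$, so every first-layer neuron is active on $\mathbb B$. Removing the first nonlinearity changes the error by at most $e^{-d/2}$. This gives Proposition 4.1.

*Accuracy of the gradients.* Now $C_0$ is fixed, and all nonzero hyper-parameters and rescaling factors are constants times powers of $d$. We have shown that the weights stay polynomially bounded as long as the earlier gradients satisfy $\|\hat G-G\|\le\delta$. At such weights, a single-example gradient has polynomial second moment. For large $C$, $n\ge d^C$ and $\tau\le d^{-C}$, Chebyshev's inequality shows that the next gradient violates this bound with conditional probability at most $1/(Td^2)$. With Lemma D.3, the total failure probability is $O(d^{-2})\le1/d$. ∎

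## E Auxiliary Lemmas

Both statements are standard. The first is an immediate consequence of the Berry–Esseen theorem.

**Lemma E.1 (Anti-Concentration).** Let $X_1,\dots,X_k$ be i.i.d. with variance $V>0$. For every $t>0$,
$$\Pr\Big[\Big|\sum_iX_i\Big|\le t\Big]\le\frac t{\sqrt{kV}}+O\Big(\frac{\mathbb E|X_1|^3}{V^{3/2}\sqrt k}\Big).$$

**Lemma E.2 (Smooth Convex Optimization).** Let $F$ be convex with $L$-Lipschitz gradient. The map $a\mapsto a-\nabla F(a)/L$ is 1-Lipschitz. Its iterates satisfy $F(a_t)\le F(a^*)+L\|a_0-a^*\|^2/(2t)$ for every $a^*$ and $t\ge1$.
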